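# TOTAL SEARCH CAN BE EASY AT EVERY LEVEL OF AN INFINITE RELATIVIZED POLYNOMIAL HIERARCHY

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We construct a decidable oracle relative to which the polynomial hierarchy is infinite and, for every $k\ge1$, every total $\Sigma_k^p$ search problem is solvable in deterministic polynomial time with an oracle in $\Sigma_{k-1}^p$. This answers a question of Buhrman, Fortnow, Koucký, Rogers and Vereshchagin, who obtained the case $k=1$. Relative to the same oracle, every honest representation class of polynomial query complexity is exactly learnable in deterministic polynomial time with an oracle in $\mathcal{NP}$. This holds for equivalence queries, for equivalence and membership queries, and, given a bound on the size of the target, for membership queries alone. Hence no relativizing proof can deduce from an infinite hierarchy that exact learning requires an oracle beyond $\mathcal{NP}$.

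*Keywords:* Total Search Problems, Polynomial Hierarchy, Relativization, Query Learning, Switching Lemma

## 1. Introduction

Suppose that a concept class can be learned with few queries. How much computational power does it take to find these queries? And can that power be shown to be necessary under a standard assumption?

In Angluin's model [1], Bshouty et al. [3] and Hellerstein et al. [8] showed that for honest classes an oracle in the polynomial hierarchy is enough. Köbler and Lindner [10] lowered the oracle to $\Sigma_2^p$ for each combination of equivalence and membership queries. They closed by asking for a lower bound, for instance under the assumption that the hierarchy does not collapse.

A learner for such a class searches for queries that are guaranteed to exist. The question therefore leads to a more general one: *if all total search problems of some level of the hierarchy are easy, must the hierarchy collapse?* For the first level the hypothesis is the proposition Q of Fenner, Fortnow, Naik and Rogers [5]. Total problems of higher levels were studied systematically in [9]. The second level contains range avoidance and the linear ordering principle [9, 11].

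Oracles that make the hierarchy infinite go back to Yao [14] and Håstad [7]. Buhrman, Fortnow, Koucký, Rogers and Vereshchagin [4] found one relative to which all total $\mathcal{NP}$ search problems are easy. They also proved that the second level has hard total problems relative to their oracle, and asked whether all levels can be made easy at once. Generic oracles fail at the same point: the argument of Blum and Impagliazzo [2] for $\mathcal{NP}\cap co\mathcal{NP}$ does not extend to higher levels [6]. Moreover, it would not be enough to handle decision problems. Already at the first level, an oracle can make all disjoint $co\mathcal{NP}$ pairs separable in $\mathcal P$ and leave total search hard [15].

In this paper we construct an oracle relative to which total search is easy at every level and the hierarchy is infinite (Theorem 2). We conclude that, relative to this oracle, an $\mathcal{NP}$ oracle suffices for deterministic learning in all three query models (Corollary 2). Thus a lower bound beyond $\mathcal{NP}$ under the assumption suggested in [10] needs a nonrelativizing proof. The unrelativized questions remain open.

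The construction writes solutions into the oracle, and the difficulty is to keep them from revealing too much to lower levels. We store a value as the position of the last nonempty slot in an exponentially long chain, and hide this position by geometric noise. A solution is chosen by trying out truncated copies of the oracle. The idea of trying a default oracle and charging each failure to the discovery of a random string is from [4]. Here, however, every truncated copy must itself contain correct solutions for all levels, and much of the construction serves to guarantee this.

## 2. Preliminaries

All alphabets are binary. We let $\Sigma_0^{p,A}=\mathcal P^A$. By $\Delta_k^{p,A}$ and $F\Delta_k^{p,A}$ we denote the sets and functions computable in polynomial time with an oracle in $\Sigma_{k-1}^{p,A}$.

**Definition 1** *A* search problem of level $k\ge1$ *relative to $A$ is a relation $R\in\Sigma_k^{p,A}$ such that $|u|$ is polynomially bounded in $|z|$ for $(z,u)\in R$. It is* total *if every $z$ has a solution $u$. It is* easy *if some function in $F\Delta_k^{p,A}$ maps every $z$ to a solution.*

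A *$\Sigma_0$ statement of size $n$* asserts that a given deterministic computation accepts, where the computation asks at most $n$ oracle queries, each of length at most $n$. A *$\Sigma_{j+1}$ statement of size $n$* has the form $\exists y\in\{0,1\}^n\,\neg\psi_y$, where the $\psi_y$ are $\Sigma_j$ statements of size $n$.

By appending the first existential witness to the solution and padding, we may restrict attention to an effective list $R_1,R_2,\dots$ of problems of the following form. An *instance* $r=\langle\nu,z\rangle$ of a problem $R_\nu$ of level $j$ has a *size* $n\ge|r|$, which is a polynomial in $|z|$. A string $u\in\{0,1\}^n$ solves $r$ if and only if a certain $\Sigma_{j-1}$ statement $\psi_{r,u}$ of size $n$ is false.

For learning we follow [10]. A representation class $\mathcal R$ is *honest relative to $A$* if its set of representations, and the value $h(x)$ of a representation $h$ on a string $x$, are computable in $\mathcal P^A$. Hypotheses must be representations in $\mathcal R$. The class is *polynomial-query learnable* if some learner identifies every target and, at every stage, the number and total length of its queries are at most $p(l,m)$. Here $p$ is a monotone polynomial, $m$ bounds the size of the target, and $l$ is the length of the longest counterexample so far. A learner with membership queries alone is given $m$. We write $\mathcal R_m$ for the representations of length at most $m$, and $\mathcal R_m(S)$ for those consistent with a sample $S$.

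## 3. Generating Short Certificates

A *chain* is a finite sequence of *slots*, numbered from 1, and a slot is a finite set of *cells*. Consider finitely many disjoint chains, a set $\alpha$ of cells, and an integer vector $t$ indexed by the chains. A cell in slot $x$ of chain $v$ is *above* $t$ if $x>t_v$. We write $\alpha|t$ for the set of cells in $\alpha$ that are not above $t$.

In this section we prove a switching lemma for randomly truncated chains. A random variable $s$ is *$p$-geometric* if $\Pr[s=i]=p(1-p)^i$ for $i\ge0$. The encoding argument in the first lemma is modelled on Razborov's proof [13] of Håstad's switching lemma.

**Lemma 1** *Let $f$ be a disjunction of conjunctions, each consisting of at most $w$ conditions of the form $s_v\ge\theta$. Let the $s_v$ be independent and $p$-geometric, and let $s^W$ equal $s$ on $W$ and $s+1$ elsewhere. Then for every $g\ge1$,*
$$\Pr\big[f(s)=0,\text{ and }f(s^W)=1\text{ whenever }|W|\le gw\big]\le(gwp)^g.$$

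**Proof.** Order the conjunctions, and call $s$ bad if it belongs to this event. For bad $s$ put $W_0=\emptyset$. For $i=1,\dots,g$, let $C_i$ be the first conjunction satisfied by $s^{W_{i-1}}$, and obtain $W_i$ by adding its variables to $W_{i-1}$. Given integers $n_1\ge\dots\ge n_g\ge0$, obtain $s'$ from $s$ by adding $n_i$ to each coordinate in $W_i-W_{i-1}$.

We claim that $s'$ determines $s$ and the $n_i$. Suppose that $W_{i-1}$ and the values of $s$ on it are known. Let $z(n)$ equal $s$ on $W_{i-1}$ and $s'-n$ elsewhere. Then $z(n_i)\le s$, so $f(z(n_i))=0$. Further, $z(n_i-1)\le s^{W_{i-1}}$ with equality on $W_i$, so $C_i$ is the first conjunction satisfied by $z(n_i-1)$. By monotonicity, $n_i$ is the least $n$ with $f(z(n))=0$. From $n_i$ we recover $C_i$, $W_i$ and the values of $s$ on $W_i$. This proves the claim.

The probability of $s'$ is at least $(1-p)^{w(n_1+\dots+n_g)}$ times that of $s$. Summing over all bad $s$ and all sequences $(n_i)$ gives
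$$1\ge\Pr[\text{bad}]\cdot\prod_{i=1}^g\frac1{1-(1-p)^{wi}}\ge\Pr[\text{bad}]\cdot(gwp)^{-g}.\qquad\square$$

We also need conditions that inspect entire initial segments of chains and require some cells to be absent.

**Definition 2** *Fix a base vector $h$. A* pattern *is a triple $(e,X,Q)$, where $e\ge h$ is a vector, $X$ is a set of cells, and $Q$ is a set of cells above $e$. It* holds at $(Y,t)$ *if*
$$e\le t,\qquad Y|e=X,\qquad Q\cap(Y|t)=\emptyset.$$
*Its* support *consists of the chains $v$ that meet $Q$ or satisfy $e_v>h_v$. Its* width *is the larger of $|Q|$ and the size of its support.*

**Lemma 2** *Let there be at most $M$ slots, and let $\Pi$ be a set of patterns of width at most $w$. Let $Y$ contain each cell independently with probability $q$. Let $t_v=\tau_v+\sigma_vs_v$, where $\tau\ge h$ and $\sigma>0$ are fixed and the $s_v$ are $p$-geometric, independent of each other and of $Y$. For an integer $\lambda\ge1$ put*
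$$g=\lambda+1,\qquad g'=g+gw\lceil\log_2(M+1)\rceil,$$
*and assume $Mwq\le1/2$ and $g'wp\le1/2$. Then the following is true with probability at least $1-2^{-\lambda}$.*

*If no pattern of $\Pi$ holds at $(Y,t)$, then there is a set $V$ of at most $(g+g')w$ chains such that no pattern of $\Pi$ holds at $(Y,t')$ for any $t'\le t+\sigma$ that agrees with $t$ on $V$.*

**Proof.** Order $\Pi$. Call a pattern *alive* if $e\le t$ and $Y|e=X$. Call it *killed in* a set of chains if one of them contains a cell of $Q\cap(Y|t)$.

First fix $t$. If no pattern holds, run the following process, starting with $V_0=\emptyset$. In step $i$, let $\pi_i$ be the first alive pattern not killed in $V_{i-1}$, and stop if there is none. Since $\pi_i$ does not hold, it is killed by a cell in some slot $x_i$ of a chain $v_i\notin V_{i-1}$. Obtain $V_i$ by adding the support of $\pi_i$ to $V_{i-1}$. In particular, the $v_i$ are distinct.

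Fix a candidate sequence $(v_1,x_1),\dots,(v_g,x_g)$. Let $Z_i$ consist of the cells in the slots $x\ge x_n$ of the chains $v_n$, $n\ge i$. If the process produces this sequence, then all of $Z_i$ lies above the vector $e$ of $\pi_i$. Indeed, $x_i>e_{v_i}$, and for $n>i$ the chain $v_n$ is outside the support of $\pi_i$, so $x_n>h_{v_n}=e_{v_n}$. Also, no chain of $V_{i-1}$ meets $Z_i$.

Hence $\pi_i$ can be computed from $Y-Z_i$, by induction on $i$: among the patterns whose vector $e$ lies below $Z_i$, it is the first that is alive and not killed in $V_{i-1}$. Given $Y-Z_i$, the pattern computed by this rule is killed in slot $x_i$ of $v_i$ with probability at most $wq$, and this event is determined by $Y-Z_{i+1}$. So the candidate sequence occurs with probability at most $(wq)^g$. Except with probability $(Mwq)^g\le2^{-g}$, the process therefore yields a set $V'$ of at most $gw$ chains in which every alive pattern is killed.

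Next fix $Y$, an arbitrary set $V'$ of at most $gw$ chains, and the values of $s$ on $V'$. Consider the patterns that satisfy $Y|e=X$, satisfy $e\le t$ on $V'$, and are not killed in $V'$. Let $f(s)$ say that one of them satisfies $e\le t$ outside $V'$ as well. Since $\tau\ge h$, the function $f$ has the form required in Lemma 1. Apply that lemma with $g'$, and take a union bound over $V'$. The failure probability is at most $(M+1)^{gw}2^{-g'}\le2^{-g}$.

For the set $V'$ found by the process we have $f(s)=0$. Thus $f(s^W)=0$ for some $W$ of size at most $g'w$. Put $V=V'\cup W$. A pattern that holds at $(Y,t')$, with $t'$ as in the statement, would give $f(s^W)=1$. $\square$

## 4. Storing Solutions

The oracle is built in *windows*. A window is specified by a finite set $E$ of problems, an upper bound $K$ on their levels, an integer $c\ge2$, and a large integer $N$. We treat $E$, $K$ and $c$ as constants. Put
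$$\ell_a=N^{2^a},\qquad L=\ell_{c+1}.$$
An instance of a problem in $E$ has *rank* $a\in\{1,\dots,c\}$ if its size $n$ satisfies $\ell_{a-1}<n\le\ell_a$. With each object of rank $a$ we associate the numbers
$$U=2^{\ell_a},\qquad P=U+1,\qquad\Lambda=P^{c+3}.$$
These three letters always refer to the rank of the chain or register to which they are applied. Note that $P\equiv1\pmod U$.

For each rank we define the following objects of that rank, successively for the levels $j=K,\dots,1$.

- Each instance $r$ of level $j$ has a *register* of level $j$, also called $r$. Its values are $0,\dots,U-1$, and the last $n$ bits of a value are regarded as a candidate solution.
- The chains of level $j$ are a *main chain* for each variable of level $j+1$, a list of $2^N$ *reserve chains* for each register of level at least $j+2$, and one *spare chain*.
- Each of these chains has $\Lambda$ slots with $U^{2\gamma_j}$ cells each. The constant $\gamma_j$ is chosen so that in every rank there are at most $U^{\gamma_j-1}$ slots of level $j$.
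- The *variables* of level $j$ are its registers and its cells. Cells take the values 0 and 1, and we identify an assignment to the cells with a set of cells.

There are $2^{O(\ell_a)}$ variables of rank $a$, each described by a tuple of length $O(\ell_a)$. Only the variables of level 1 are stored directly. Their bits are represented by oracle strings of length exactly $\ell_{a+1}$, obtained by padding these tuples. Consequently, *an instance of rank $a$ depends only on variables of rank less than $a$.*

A *world* is an assignment to the variables of level 1. Together with a fixed oracle $B$ on all other strings, it determines an oracle. Assignments and worlds may be defined only on the ranks below some bound.

The *top* of a chain is the number of its last slot containing a cell of value 1, or 0 if there is none. An assignment of level $j$ is decoded into one of level $j+1$ by giving each variable the top of its main chain, modulo $U$ for a register and modulo 2 for a cell. (Coding by a maximum is familiar from Krentel's work [12].) Thus a world gives values to the variables of all levels.

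The reserve chains can override these values. The *order* of a positive integer is the largest $o$ such that $P^o$ divides it.

**Definition 3** *Suppose that some reserve chains of a register $r$ have tops not divisible by $P^c$. Among them take those of least level, and among these the first whose top has least order. The* content *of $r$ is this top modulo $U$. If there is no such chain, the content of $r$ is its value. A world is* consistent *if the content of every register solves its instance whenever that instance has a solution.*

**Lemma 3** *(i) Given the parameters of the window, tops of level $j$ are computable in $F\Delta^p_{j+1}$, and contents of registers of level $j$ in $F\Delta^p_j$, relative to the oracle. For fixed $j$, the time for rank $a$ is bounded by a polynomial in $\ell_a$ that does not depend on the window.*

*(ii) Every consistent world on the ranks below $a$ extends to a consistent world on all ranks.*

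**Proof.** For large $N$, all addresses and numbers of rank $a$ have at most $\ell_a^2$ bits. If values of level $j$ are computable in $F\Delta_j^p$, then the existence of a cell of value 1 beyond a given slot is a $\Sigma_j^p$ question. Binary search yields the tops of level $j$, and hence the values of level $j+1$, in $F\Delta^p_{j+1}$. The reserve chains of a register of level $j$ have level at most $j-2$. Their tops are computable in $F\Delta^p_{j-1}$, so the chain in Definition 3 can be found with an oracle in $\Sigma^p_{j-1}$.

For (ii), proceed rank by rank. Give each register a solution as its value, if there is one. Then, from level $K$ downwards, let each main chain have the value of its variable as its top, and leave all other chains empty. $\square$

## 5. Choosing Solutions

The following theorem says that a window can always be used either to make a problem non-total or to diagonalize.

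**Theorem 1** *Fix $E$, $K$, $c$ and $1\le k\le K$. For all sufficiently large $N$, every $B$, and every $\Sigma_k$ statement $\varphi$ of size at most $\ell_c$, there is a consistent world in which*

*(i) some instance of the window has no solution, or*

*(ii) the truth value of $\varphi$ differs from the parity of the top of the spare chain of level $k$ and rank 1.*

For the rest of this section assume that no consistent world satisfies (i). By Lemma 3(ii), in a consistent world on the ranks below $a$, all instances of rank at most $a$ then have solutions. All estimates below are uniform in $B$ and $\varphi$.

We make the following independent random choices for each level $j\le k$. The set $Y_j$ contains each cell of level $j$ with probability $U^{-\gamma_j}\le2^{-N}$. Each chain $v$ receives a $2^{-N}$-geometric number $s_v$. By a union bound, with probability $1-o(1)$,
$$\text{every slot of every level }j\le k\text{ meets }Y_j,\text{ and every }s_v\text{ is less than }U.\tag{1}$$

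The *relevant* statements are $\varphi$, the statements $\psi_{r,u}$ of the window, their negations (written with a dummy existential quantifier), and all statements obtained from these by repeatedly passing from $\exists y\,\neg\psi_y$ to some $\psi_y$. They inherit the rank of $r$, or rank $c$ if they come from $\varphi$. For large $N$ there are at most $2^{L/2}$ relevant statements, and at most $2^{L/2}$ variables.

A *term* of width $w$ prescribes the values of at most $w$ variables, and a *formula* is an ordered disjunction of terms. For $j=1,\dots,k$ we define the following three objects, in this order.

*Formulas.* Each relevant $\Sigma_j$ statement $\psi$ of rank $a$ gets a formula $F_\psi$ in the variables of level $j$ and rank less than $a$. Its terms have width at most $w_j$, a polynomial in $N$. For $j=1$ we take $w_1=\ell_c$ and let $F_\psi$ express $\psi$ exactly, using its accepting computations. For higher levels see Definition 5. We abbreviate
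$$G_{r,u}=F_{\neg\psi_{r,u}}\quad(r\text{ of level }j),\qquad H_{r,u}=F_{\psi_{r,u}}\quad(r\text{ of level }j+1),$$
where $u$ is read modulo $U$. Thus $G_{r,u}$ is meant to say that $u$ solves $r$, and $H_{r,u}$ that it does not.

*Completion.* A set $\alpha$ of cells of level $j$ is extended to an assignment $\overline\alpha$ by computing each register of level $j$ with the algorithm in Figure 1 below. A register of rank $a$ depends only on cells of rank less than $a$.

*Encoding.* Let $j<k$ and let $b$ be an assignment of level $j+1$. For a main chain $v$ of level $j$ let $b_v$ be the value of its variable, and for the other chains let $b_v=0$. Put
$$t(b)_v=\big(U(s_v+1)+b_v\big)P^c,\qquad \mathrm{enc}(b)=\overline{Y_j|t(b)}.$$
Encoding an assignment $\beta$ repeatedly down to level 1 gives a world $\omega(\beta)$. We let $\mathrm{sol}(r,\beta)$ be the least value that solves $r$ in $\omega(\beta)$, or 0 if there is none.

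**Definition 4** *A vector $t$ on the chains of level $j$ is* $a$-regular *if every chain $v$ of rank less than $a$ satisfies the following conditions.*

*(R1) $t_v$ is a multiple of $P^a$, and $UP^a\le t_v\le\Lambda-aP^c$.*

*(R2) If $v$ is the main chain of a register $r$, then $H_{r,t_v}$ is false in $\overline{Y_j|t}$.*

An $a$-regular vector is also $a'$-regular for $a'<a$.

**Definition 5** *Let $\psi$ be a relevant $\Sigma_j$ statement of rank $a$. A term in the variables of level $j+1$ and rank less than $a$* refutes *$\psi$ if $F_\psi(\mathrm{enc}(b))=0$ for every $b$ that satisfies the term and for which $t(b)$ is $a$-regular. The formula of the statement $\exists y\,\neg\psi_y$ consists of all terms of width at most $w_{j+1}$ that refute some $\psi_y$.*

The bound $w_{j+1}$ will be fixed in Lemma 6.

We now describe the completion at level $j$. To compute a register of rank $a$, the algorithm tries up to $L$ truncations of $\alpha$. It maintains a *marking* $m$, which assigns positive multiples $m_v$ of $P^a$ to some chains.

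For a round number $i$, the *default vector* $d=d(\alpha;a,i,m)$ is defined on the chains of rank less than $a$, in order of increasing rank. Write $\delta=\overline{\alpha|d}$; the rule for $d_v$ uses only the part of $\delta$ of rank below that of $v$. If $v$ is a main or reserve chain of a register $r'$, let $u_v=\mathrm{sol}(r',\delta)$. Otherwise let $u_v=i$. For a multiple $x$ of $P^a$, let $\mathrm{next}_v(x)$ be the unique number
$$x+gP^{a-1},\qquad1\le g\le U,$$
that is congruent to $u_v$ modulo $U$. It is less than $x+P^a$ and has order exactly $a-1$.

(D1) If $v$ is unmarked, then $d_v=\mathrm{next}_v(iP^a)$.

(D2) If $v$ is marked, is the main chain of a register $r'$, and $H_{r',m_v}$ is true in $\delta$, then $d_v=\mathrm{next}_v(m_v)$.

(D3) Otherwise $d_v=m_v$.

The algorithm accesses $\alpha$ in two ways. It *reads* a chain up to some slot, learning all cells in this initial segment, or it *probes* a single cell.

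A term that is true in $\delta$ is *tested* as follows. For each register in the term, simulate its run on $\alpha|d$. If one of these runs reads above $d$, give up. Otherwise list the cells that occur in the term or are probed by these runs, and probe in $\alpha$ those that lie above $d$. The test *fails* at the first such cell that belongs to $\alpha$, and *passes* if there is none.

```
m ← the empty marking
for i ← 1 to L do
    for each chain v of rank < a, in order of increasing rank, do
        determine d_v by (D1)–(D3)
        if (D2) applies then
            test the first term of H_{r',m_v} that is true in δ
            m_v ← m_v + P^a
        endif
        read chain v up to slot d_v
    endfor
    u ← sol(r, δ)
    test the first term of G_{r,u} that is true in δ (if none, give up)
    return u
endfor
give up

If a test fails at a cell in slot x of a chain v', set m_{v'} to the
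least multiple of P^a that is ≥ x, and go on at once with the next i.
To give up means to return 0.
```

Fig. 1. Algorithm computing a register $r$ of rank $a$ from a set $\alpha$ of cells

Every round starts with fewer than $L$ marked chains, so a run makes at most $L^2$ tests. By induction on the rank, a run makes at most
$$\pi_j=(L^2w_j)^c$$
probes. The same bound holds for testing a term of any $F_\psi$ of level $j$. Note that $\pi_j$ is polynomial in $N$. Note also that the formulas and the algorithm of level $j$ depend only on random choices of levels below $j$.

**Lemma 4** *(i) If a term true in $\overline{\alpha|d}$ passes its test, then it is true in $\overline\alpha$.*

*(ii) If $t$ is $a$-regular, then a run for a register of rank $a$ on $Y_j|t$ never reads above $t$, and its marks satisfy $m_v\le t_v$.*

**Proof.** If the test passes, the cells of the term, and all reads and probes of the simulated runs, have the same outcomes in $\alpha|d$ and in $\alpha$. This gives (i).

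We prove (ii) by induction along the run. In case (D1), $d_v<(L+1)P^a\le UP^a\le t_v$. In case (D3), $d_v=m_v\le t_v$. In case (D2), the chain is read only after the test has passed. Then $H_{r',m_v}$ is true in $\overline{Y_j|t}$ by (i), so $m_v\ne t_v$ by (R2). Both numbers are multiples of $P^a$, whence $d_v<m_v+P^a\le t_v$. Finally, a test can fail only in a slot $x\le t_{v'}$, and rounding up preserves this inequality. $\square$

**Lemma 5** *With probability $1-o(1)$, there are no $j\le k$, no register of level $j$ and rank $a$, and no $a$-regular $t$ such that the run for this register on $Y_j|t$ has $L$ failed tests.*

**Proof.** Fix the random choices of lower levels, a register, and a set of $L$ positions among $1,\dots,\pi_j$. Simulate the algorithm, answering reads according to $Y_j$ and answering a probe positively exactly at the chosen positions. Expose $Y_j$ only where it is read or positively probed.

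Each probed cell lies above the current value $d_v$ of its chain. This value is at least every slot of $v$ exposed earlier. For an unmarked chain this follows from (D1), and the mark of a marked chain is by construction at least every slot exposed in it. So each positively probed cell is unexposed when it is chosen. The probability that there are $L$ such cells and all belong to $Y_j$ is at most $2^{-NL}$.

By Lemma 4(ii), a run as in the statement is such a simulation, with all its positive probes in $Y_j$. Its existence has probability at most $2^{L/2}(\pi_j2^{-N})^L=o(1)$ for each level. $\square$

A *default assignment* of level $j\le k$ is an assignment $\overline{Y_j|d}$ with $d=d(Y_j;a,i,m)$. Here $1\le a\le c$, $1\le i\le L$, and $m$ marks fewer than $L$ chains, with $m_v\le\Lambda-aP^c$. Default assignments and their successive encodings are called *standard*. They are indexed by a fixed set of $2^{O(L^2)}$ labels. This set does not depend on the widths $w_j$, so the next lemma involves no circularity.

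**Lemma 6** *Polynomials $w_2,\dots,w_k$ can be chosen such that the following holds with probability $1-o(1)$. Let $j<k$, let $\psi$ be a relevant $\Sigma_j$ statement of rank $a$, and let $b$ be a standard assignment of level $j+1$ defined on all ranks below $a$. If $F_\psi(\mathrm{enc}(b))=0$, then $b$ satisfies a term of width at most $w_{j+1}$ that refutes $\psi$.*

**Proof.** Let $w_j$ be given. Fix the random choices of all levels other than $j$, and write $Y=Y_j$. This fixes $F_\psi$ and the algorithm of level $j$.

We first replace $F_\psi$ by patterns, with base vector $h_v=UP^c$. Let $\Pi$ contain every pattern $(e,X,Q)$ of width at most $w=w_j\pi_j$, on the ranks below $a$, such that
$$\alpha|e=X\ \text{ and }\ \alpha\cap Q=\emptyset\quad\text{imply}\quad F_\psi(\overline\alpha)=1$$
for all sets $\alpha$. The set $\Pi$ does not depend on $Y$ or $s$. If one of its patterns holds at $(Y,t(b'))$, then $F_\psi(\mathrm{enc}(b'))=1$.

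The converse is true when $t(b')$ is $a$-regular. Take a true term, and list its cells together with the cells probed by the runs for its registers. Let $e\ge h$ be the least vector that covers the reads of these runs and the listed cells of value 1. Let $X=Y|e$, and let $Q$ consist of the listed cells above $e$. Lemma 4(ii) gives $e\le t(b')$, so this pattern holds. A run reads above $h$ only in marked chains, and each marked chain contains a probed cell, so the width is at most $w$. Every $\alpha$ with $\alpha|e=X$ and $\alpha\cap Q=\emptyset$ produces the same runs and satisfies the term. Hence the pattern belongs to $\Pi$.

Now fix the label of $b$. The assignment $b$ depends on the choices of level $j$, but only in a restricted way:
$$\text{the part of }b\text{ of rank }a'\text{ depends only on choices of level }j\text{ and rank less than }a'.\tag{2}$$
Indeed, these choices enter the definitions at higher levels only through formulas and through the function $\mathrm{sol}$. A formula of rank $a'$, or a solution of an instance of rank $a'$, is defined in terms of encodings on the ranks below $a'$. The definition of a cell or register of rank $a'$ uses only formulas and instances of rank at most $a'$. So (2) follows by induction on level and rank.

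A pattern splits into one part for each rank, and it holds if and only if all parts hold. Let $\rho$ be a term in the variables of level $j+1$ and rank $a'$. Call a part of rank $a'$ *possible under $\rho$* if it holds at $(Y,t(b'))$ for some $b'$ satisfying $\rho$. For fixed $\rho$, this depends only on the choices of rank $a'$.

Assuming $F_\psi(\mathrm{enc}(b))=0$, we find terms $\rho_{a-1},\dots,\rho_1$ satisfied by $b$, one for each rank, such that for $a'=a,\dots,1$:

$(*)_{a'}$ No pattern of $\Pi$ has all its parts of rank less than $a'$ holding at $(Y,t(b))$ and all its other parts possible under the corresponding terms.

Condition $(*)_a$ follows from the assumption. To pass from $a'+1$ to $a'$, fix arbitrary candidates for $\rho_{a'+1},\dots,\rho_{a-1}$, and fix the choices of all ranks other than $a'$. By (2), this fixes $b$ on the ranks up to $a'$. It therefore fixes the set of patterns whose lower parts hold and whose higher parts are possible.

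Apply Lemma 2 to the parts of rank $a'$ of these patterns, with
$$\tau_v=(U+b_v)P^c,\qquad\sigma_v=UP^c.$$
Take $\lambda$ to be $N$ plus the logarithm, rounded up, of the number of choices for $\psi$, for the label of $b$, and for the candidate terms. If the widths of the earlier terms are polynomial in $N$, so is $\lambda$. The hypotheses of Lemma 2 hold for large $N$, since $Mq\le1/U$, $p=2^{-N}$ and $M<2^L$. With probability at least $1-2^{-N}$ its conclusion holds for all these choices at once.

For the terms actually found, $(*)_{a'+1}$ says that none of the parts under consideration holds. We obtain a set $V$ of polynomially many chains. Let $\rho_{a'}$ fix, according to $b$, the variables whose main chains lie in $V$. If $b'$ satisfies $\rho_{a'}$, then $t(b')\le t(b)+\sigma$ in rank $a'$, with equality on $V$. This proves $(*)_{a'}$.

There are only constantly many ranks, so the conjunction of the $\rho_{a'}$ has width bounded by a polynomial $w_{j+1}$. By $(*)_1$, no pattern holds at $(Y,t(b'))$ for any $b'$ satisfying this conjunction. By the converse established above, it refutes $\psi$. $\square$

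**Lemma 7** *Assume (1) and the conclusions of Lemmas 5 and 6. Let $\beta=\overline{Y_j|t}$ be a standard assignment with defining vector $t$, defined on the ranks below $a^*$. Then*

*(i) $\omega(\beta)$ is consistent,*

*(ii) a relevant $\Sigma_j$ statement $\psi$ of rank at most $a^*$ is true in $\omega(\beta)$ if and only if $F_\psi(\beta)=1$, and*

*(iii) $t$ satisfies (R2) on all ranks below $a^*$.*

**Proof.** Consider a default assignment $\beta_j$ with parameters $(a^*,i,m)$, together with its encodings $\beta_{j-1},\dots,\beta_1=\omega$. Write $\beta_n=\overline{Y_n|t^n}$. By (1), the tops of $\beta_n$ are given by $t^n$, and $\omega$ decodes to $\beta_n$ at each level $n\le j$. For $n<j$ the vector $t^n$ satisfies (R1) for every $a\le c$, and $t^j$ satisfies it for every $a<a^*$. All tops below level $j$ are divisible by $P^c$. Hence the content of a register of level at most $j+1$ is its value.

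We use induction on the rank, simultaneously for all default assignments. Suppose that all their worlds are consistent on the ranks below $a$; for $a=1$ this is vacuous. It suffices to consider those with $a^*\ge a$.

We first prove (ii) for statements of rank at most $a$, and (R2) for ranks below $a$, by induction on $n=1,\dots,j$. At level 1, assertion (ii) holds by definition. Suppose it holds at level $n$. If $v$ is the main chain of a register $r$ of level $n+1$ and rank less than $a$, then $t^n_v\bmod U$ is the content of $r$, and so it solves $r$. Thus $H_{r,t^n_v}$ is false, which is (R2). If $n<j$, it follows that $t^n$ is $a$-regular. A statement $\exists y\,\neg\psi_y$ of level $n+1$ is true in $\omega$ exactly if some $F_{\psi_y}(\beta_n)$ is 0. By Lemma 6 in one direction and regularity in the other, this happens exactly if its formula is true in $\beta_{n+1}$.

Now let $a<a^*$, and let $r$ be a register of rank $a$ and level $n$. Its instance has a solution. We show that its content is one.

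*Case $n\le j$.* The content is the output of the algorithm on $Y_n|t^n$, and $t^n$ is $a$-regular. By Lemma 4(ii), each round constructs an initial part of a default assignment of level $n$ with first parameter $a$. The preceding paragraph applies to this assignment. Its vector is $(a-1)$-regular, so by Lemma 4(ii) no test gives up. If the round reaches its last test, then $r$ has a solution in $\omega(\delta)$, and $G_{r,u}$ has a true term by (ii). By Lemma 5 the rounds do not run out. So the algorithm returns a value $u$ for which a term of $G_{r,u}$ has passed its test. Lemma 4(i) gives $G_{r,u}(\beta_n)=1$, and by (ii) the value $u$ solves $r$ in $\omega$.

*Case $n=j+1$.* The content is $t^j_v\bmod U$, where $v$ is the main chain of $r$. Under (D1) and (D2) this is the least solution. Under (D3) the formula $H_{r,m_v}$ is false, so it is a solution by (ii).

*Case $n\ge j+2$.* The reserve chains of $r$ below level $j$ have tops divisible by $P^c$. At level $j$, the marked ones have tops of order at least $a^*$. Unmarked ones exist because $2^N>L$. Their tops have order $a^*-1<c$ and are congruent to the least solution. By Definition 3, this solution is the content of $r$.

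This completes the induction. $\square$

**Proof of Theorem 1.** For $i=1,2$ let $d^i=d(Y_k;c,i,\emptyset)$ and $\delta_i=\overline{Y_k|d^i}$. By (D1), $d^1\le d^2$, and the entry for the spare chain is odd in $d^1$ and even in $d^2$.

If $F_\varphi$ has a true term in $\delta_1$, take the first one and consider the at most $\pi_k$ cells above $d^1$ that its test would probe. Given the choices of lower levels, these cells are determined by reading $Y_k$, rank by rank, up to $d^1$. With probability at least $1-\pi_k2^{-N}$, none of them belongs to $Y_k$. Fix random choices for which this holds along with the hypotheses of Lemma 7.

Both $\omega(\delta_1)$ and $\omega(\delta_2)$ are consistent. If $\varphi$ is false in $\omega(\delta_1)$, this world satisfies (ii). Otherwise $F_\varphi(\delta_1)=1$. Since $d^1$ is $(c-1)$-regular, the test of the first true term against $\alpha=Y_k|d^2$ does not give up, and by our choice it passes. So $F_\varphi(\delta_2)=1$ by Lemma 4(i). Then $\varphi$ is true in $\omega(\delta_2)$, and this world satisfies (ii). In either case Lemma 3(ii) extends the world to rank $c$. $\square$

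## 6. Constructing the Oracle

**Theorem 2** *There is a decidable oracle $A$ such that for every $k\ge1$,*

*(i) every total search problem of level $k$ relative to $A$ has a solution function in $F\Delta_k^{p,A}$, and*

*(ii) $\Sigma_k^{p,A}\ne\Pi_k^{p,A}$.*

**Proof.** Enumerate all pairs consisting of a level $k$ and a clocked $\Sigma_k$ oracle machine. We proceed in stages and keep a counter $\nu$, initially 1, and a set of eliminated problems. Three disjoint sets of strings are reserved for headers, plain solutions and windows.

At a given stage, let $E$ consist of those problems among $R_1,\dots,R_\nu$ that have not been eliminated. Let $k$ be the level of the $\nu$-th machine, and let $K$ bound $k$ and the levels in $E$. Choose $c\ge2$ so that, for all large $N$, the assertion that this machine accepts $0^N$ is a $\Sigma_k$ statement $\varphi$ of size at most $\ell_c$. Choose $N$ large enough for Theorem 1 and larger than all lengths used before. Then do the following.

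1. Write the parameters of the window into a header, using strings of length $N$.
2. Go through all instances of size at most $N$ whose size exceeds the bound $\ell_c$ of the previous window, if any, in order of increasing size. If an instance of size $n$ has a solution, write one bit by bit on strings of length greater than $n$ and at most $O(n)$.
3. Fill the window with a world given by Theorem 1. In case (i), eliminate a problem that has an unsolvable instance. Otherwise increase $\nu$.

No step changes a string on which an instance or statement treated earlier depends. Hence eliminated problems are not total relative to the resulting oracle $A$. For each value of $\nu$ only finitely many eliminations are possible, so $\nu$ tends to infinity. A suitable $N$ and world can be found by exhaustive search, so $A$ is decidable.

A problem that is total relative to $A$ belongs to $E$ at almost all stages. Given an instance of size $n$, look for headers at the lengths below $n$. If a window covers the size $n$, compute the content of the register by Lemma 3(i). Otherwise read the plain solution. This solves all but finitely many instances, which proves (i).

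Let $T_k$ contain $0^N$ if $N$ is the parameter of a window with $K\ge k$ whose spare chain of level $k$ and rank 1 has an odd top. By Lemma 3(i), $T_k\in\Delta_{k+1}^{p,A}$. Every $\Sigma_k$ machine errs on $T_k$ at the stage where the counter passes it. So $T_k\notin\Sigma_k^{p,A}$, and (ii) follows. $\square$

In particular, range avoidance and the linear ordering principle are solvable with an $\mathcal{NP}$ oracle relative to $A$. Also, if $C_0,C_1\in\Pi_k^{p,A}$ are disjoint, then finding a bit $u$ with $z\notin C_u$ is a total problem of level $k$. So the hierarchy has the separation property of the arithmetical hierarchy.

**Corollary 1** *Relative to the oracle of Theorem 2, for every $k\ge1$, any two disjoint $\Pi_k^p$ sets are separated by a $\Delta_k^p$ set. In particular, $\Sigma_k^p\cap\Pi_k^p=\Delta_k^p$.*

## 7. Learning with an Oracle in $\mathcal{NP}$

The learners of [10] estimate the size of the hypothesis space with $\Sigma_2^p$ queries whose answers may be negative. To apply Theorem 2, we replace this estimate by a certified upper bound that is passed from one step to the next. We use the following hashing lemma.

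**Lemma 8** [10, Lemma 4] *For integers $m,n,e\ge1$ there is a predicate "$H$ certifies the bound $a$ for $X$", where $X\subseteq\{0,1\}^m$, $1\le a\le2^m$, and $H$ has length polynomial in $m,n,e$. It is uniformly decidable in $co\mathcal{NP}$ given a membership test for $X$, and it has the following properties.*

*(i) If some $H$ certifies the bound $a$ for $X$, then $|X|\le(1+1/e)a$.*

*(ii) For any collection of at most $2^n$ sets of size at most $a$, a single $H$ certifies the bound $a$ for all of them.*

We extend the predicate by letting the bound 0 be certified exactly for the empty set, and the bound $2^m$ for every set.

**Theorem 3** *Let $A$ be an oracle relative to which every total search problem of level 2 is easy, and let $\mathcal R$ be honest relative to $A$. Suppose that $\mathcal R$ is polynomial-query learnable with equivalence queries, with equivalence and membership queries, or with membership queries and a given size bound. Then $\mathcal R$ is learnable in the same model in deterministic polynomial time with an oracle in $\mathcal{NP}^A$.*

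**Proof.** Let $\mathcal L$ be a learner with query bound $p$.

If only membership queries are available, fix $l=p(0,m)$. For $h\in\mathcal R_m$, the queries of $\mathcal L$ on the target $h$ are at most $l$ strings of length at most $l$, and they distinguish $h$ from every inequivalent member of $\mathcal R_m$. Consider the problem of finding at most $l$ such strings on which agreement with $h$ implies, within $\mathcal R_m$, agreement on all strings of length at most $l$. This is a total problem of level 2, and agreement on all these strings implies equivalence. So we can simulate equivalence queries with hypotheses in $\mathcal R_m$, and we count these as allowed queries.

In all three models, put $q=p(l,m)+m+1$ and $\varepsilon=1/(2q)$. A *short answer* is the answer to a membership query, or a counterexample of length at most $l$. We claim that for every nonempty $V\subseteq\mathcal R_m$ there is an allowed query of length at most $q$ such that each short answer is consistent with at most $(1-\varepsilon)|V|$ members of $V$.

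Suppose not. Run $\mathcal L$, always giving a short answer that eliminates fewer than $\varepsilon|V|$ members. During the first $q$ queries, more than half of $V$ remains consistent with all answers. Hence the query bound applies, and $\mathcal L$ halts within $q$ queries. The remaining members all represent its output. An equivalence query with one of them eliminates more than half of $V$ on every counterexample, a contradiction.

Pad the members of $\mathcal R_m$ to length $m+1$, and use Lemma 8 with $e=4q$ and $n=l+1$. Consider the following problem of level 2, with input $\langle0^m,0^l,S,a,H\rangle$. If $\mathcal R_m(S)$ is empty, or $H$ does not certify the bound $a$ for it, the empty string is a solution. Otherwise a solution consists of an allowed query of length at most $q$ and a string $H'$ that certifies the bound
$$a'=\lfloor(1-\varepsilon/2)a\rfloor$$
for each set obtained from $\mathcal R_m(S)$ by a short answer. The problem is total by the claim and Lemma 8, because $(1-\varepsilon)(1+\varepsilon/2)\le1-\varepsilon/2$. So it is solvable in polynomial time with an oracle in $\mathcal{NP}^A$.

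The new learner starts with $a=2^{m+1}$. It repeatedly solves this problem, asks the query, adds the answer to $S$, and replaces $(a,H)$ by $(a',H')$. After $O(q(m+1))$ steps it has identified the target, or $\mathcal R_m(S)$ is empty, or it has received a counterexample longer than $l$. With membership queries alone, only the first case can occur.

With equivalence queries, start from $m=l=0$. If $\mathcal R_m(S)$ is empty, increase $m$ and reset $a$; thus $m$ never exceeds the size of the target. After a long counterexample, proceed as in [10]. Ask an additional equivalence query with a member of $\mathcal R_m(S)$, if there is one, and record the answer. Then raise $l$ to the length of the longest counterexample and reset $a$. Each such restart removes a member of $\mathcal R_m(S)$, so the learner terminates. Each also increases $l$, so at every stage the time used is polynomial in $l$ and the size of the target. $\square$

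Combining Theorems 2 and 3 gives the following.

**Corollary 2** *There is a decidable oracle relative to which the polynomial hierarchy is infinite and, in each of the three models of Theorem 3, every honest polynomial-query learnable class is learnable in deterministic polynomial time with an oracle in $\mathcal{NP}$.*

It remains open whether a nonrelativizing method, such as arithmetization, can derive a collapse of the hierarchy from the assumption that all total search problems of the second level are easy.
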